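# Low-Rank Hard Thresholding at the Critical Restricted Stepsize: Nonconvergence, Chaos and Undecidability for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Damadi and Shen extended the analysis of iterative hard thresholding (IHT) for sparse vectors to the stepsize $1/L_s$, where $L_s$ is the restricted smoothness modulus. At this stepsize they prove convergence when the stable stationary points have distinct objective values. Their conclusions remain valid under a rank constraint, where IHT is known as singular value projection. We show that in this setting the extra assumption cannot be dropped, even for rank-one least squares with condition number arbitrarily close to one. We give three such problems, all run at stepsize exactly $1/L_s$. On the first, of size $4\times4$, IHT fails to converge from almost every initial point, however ties are broken. On the second, from a torus of initial points, every projection is unique and the objective strictly decreases, yet the iterates follow a hyperbolic toral automorphism. The third has finitely many stable points, and it is undecidable whether IHT converges from a given rational initial point. At every smaller stepsize, all IHT sequences on these problems converge.

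## 1 Introduction

Low-rank models arise in matrix sensing, system identification and model compression. Fitting them is the matrix counterpart of sparse optimization:

$$\min f(X)\quad\text{s.t.}\quad X\in C_s:=\{X\in\mathbb R^{n\times n}:\operatorname{rank}X\le s\}.\tag{1}$$

A standard method is the IHT algorithm, in which $H_s$ keeps the $s$ largest singular values.

> **Algorithm 1 (IHT).** Given $X^0\in C_s$ and $\gamma>0$, choose $X^{k+1}\in H_s(X^k-\gamma\nabla f(X^k))$ for $k=0,1,\dots$

Descent is guaranteed for $\gamma\le1/L_s$, where $L_s$ is the restricted strong smoothness (RSS) modulus. Most convergence theorems require strict inequality. For sparse vectors, Damadi & Shen (2022) include the endpoint and show that all accumulation points are *HT-stable*. Their Corollary 5 gives convergence of the whole sequence, for bounded sublevel sets, under either of two assumptions:

- **A.1:** distinct HT-stable points have distinct objective values;
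- **A.2:** $\gamma<1/L_s$ and the HT-stable points are isolated.

Some assumption is needed because of ties. For $f(X)=\frac12\|X-I\|^2$ and $s=\gamma=1$, the iterates may jump among the matrices $uu^\top$ with $\|u\|=1$. They may also stay where they are, so a tie-breaking rule removes this failure. This raises the following questions for Problem (1) at $\gamma=1/L_s$.

- (Q1) Which conclusions of the vector theory remain valid?
- (Q2) For least squares, can A.1 be replaced by a tie-breaking rule?
- (Q3) How irregular can the iterates be when no tie ever occurs?
- (Q4) Without ties, is isolation of the HT-stable points enough? If not, can convergence be tested?

### Summary of contributions

- Descent, escape from unstable points and convergence under A.1 or A.2 carry over to Problem (1) by standard arguments (Theorem 1).
- We answer (Q2) negatively. On a $4\times4$ least squares problem with $s=1$, the steps eventually stay longer than $1/2$ whenever the initial point is not block diagonal (Theorem 2).
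- For (Q3), we embed a chaotic map of the torus in the iteration on a $12\times12$ least squares problem (Theorem 3).
- We answer both parts of (Q4) negatively by simulating a counter machine (Theorem 4). With one more row and column, nonconvergence and undecidability also occur from $X^0=0$ (Corollary 1).

The examples use the curvature of the set of rank-one matrices, and we make no claim about sparse vectors. They also use the fact that $L_s$ is smaller than the global Lipschitz constant of $\nabla f$.

## 2 Related work

Beck & Eldar (2013) show that accumulation points of IHT for sparse vectors are fixed points when $\gamma<1/L$, with $L$ a Lipschitz constant of $\nabla f$. In the same range, Attouch et al. (2013) prove that bounded projected gradient sequences converge for semialgebraic data. Pauwels (2024) studies the stationarity of accumulation points over general closed sets. Barber & Ha (2018) and Vu & Raich (2022) give local convergence results that cover rank constraints.

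Jain et al. (2010) introduce singular value projection with $X^0=0$ and stepsize $1/(1+\delta_{2s})$, where $\delta_{2s}$ is the restricted isometry constant. This equals $1/L_s$ when the measurements are scaled so that the upper isometry bound is attained. They prove convergence for noiseless data and a residual bound for noisy data. Our examples have nonzero residual, and they show that the iterates then need not converge, however small $\delta_{2s}$ is.

Well-known nonconvergent descent sequences use nonanalytic objectives (Absil et al., 2005; Bolte & Pauwels, 2022) or spiral constraint sets (Bauschke & Noll, 2013). Powell (1973) gives a piecewise quadratic on which cyclic coordinate descent does not converge. We know of no earlier example of a monotone projected gradient method on a strongly convex quadratic over an algebraic set that fails to converge under every tie-breaking rule.

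We borrow two ideas. Indefinite quadratic forms that are nonnegative on low-rank matrices are familiar from the theory of $k$-positive maps (Choi, 1972). Simulating machines by piecewise linear maps is standard (Koiran et al., 1994; Blondel et al., 2001).

**Table 1:** Convergence of the whole sequence, assuming bounded sublevel sets.

| Paper | Setting | Stepsize | Conclusion |
|---|---|---|---|
| Jain et al. (2010) | rank, noiseless least squares, $\delta_{2s}<1/3$ | $1/(1+\delta_{2s})$ | converges |
| Attouch et al. (2013) | semialgebraic data | $\gamma<1/L$ | converges |
| Damadi & Shen (2022) | sparse vectors, RSS | $\gamma\le1/L_s$ | converges under A.1 or A.2 |
| Theorems 2–4 | rank one, least squares | $\gamma=1/L_s$ | can fail to converge; undecidable |

## 3 Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and for the induced norm of a linear map between matrix spaces. The spectral norm of a matrix is $\|\cdot\|_2$.

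**Definition 1 (RSS).** A differentiable $f$ is *RSS with modulus* $L_s>0$ if
$$f(X')\le f(X)+\langle\nabla f(X),X'-X\rangle+\tfrac{L_s}2\|X'-X\|^2\qquad\forall X,X'\in C_s.$$

**Definition 2 (The HT operator).** $H_s(Y)$ is the set of points of $C_s$ nearest to $Y$, that is, the set of its truncated singular value decompositions. An IHT sequence is *tie-free* if this set is a singleton at every step.

**Definition 3 (HT-stable points).** A point $X\in C_s$ is *HT-stable* for $\gamma$ if $X\in H_s(X-\gamma\nabla f(X))$. For $s=1$, a nonzero point $X=\sigma xy^\top$ is *stationary* if $\nabla f(X)y=0$ and $\nabla f(X)^\top x=0$. Nonzero HT-stable points are stationary.

**Definition 4 ($\delta$-instance).** Let $0<\delta<1$. A *$\delta$-instance* is a quadratic $f$ with rational coefficients whose Hessian has all eigenvalues in $[1-\delta,1+\delta]$ and whose smallest RSS modulus for $s=1$ is $L_1=1$.

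Up to a constant, a $\delta$-instance is a least squares objective $\frac12\|\mathcal A(X)-y\|^2$ with $\mathcal A$ invertible. Unless stated otherwise, IHT on a $\delta$-instance means $s=1$ and $\gamma=1/L_1=1$.

## 4 Results

All proofs are in the Appendix.

### 4.1 What carries over to matrices

**Theorem 1.** *Let $f$ be $C^1$ and $L_s$-RSS, with bounded sublevel sets in $C_s$. Let $0<\gamma\le1/L_s$.*

*a) The objective is nonincreasing along IHT sequences. Each point of $C_s$ that is not HT-stable has a neighborhood on which one step lowers $f$ by at least a fixed positive amount. Global minimizers and accumulation points of IHT sequences are HT-stable.*

*b) Every IHT sequence converges if A.1 holds, if A.2 holds, or if $\gamma<1/L_s$ and $f$ is a polynomial.*

Hence, on a $\delta$-instance, the only stepsize in $(0,1/L_1]$ at which convergence can fail is the endpoint.

### 4.2 A family of least squares objectives

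Split the coordinates as $\mathbb R^n=E\oplus F$ with $d=\dim E\ge2$. Let $P$ be the projector onto $E$. Write $X_{11},X_{12},X_{21},X_{22}$ for the blocks of $X$, so that $X_{21}$ maps $E$ to $F$. Blocks are padded with zeros when needed. For a small rational $t>0$, put
$$\theta=t^4,\qquad\varepsilon=t^5,\qquad\mu_0=1-\theta/d.$$
We choose the following rational data. Only $G$ depends on $t$.

- $W$ is a space of traceless symmetric matrices supported on the $11$ block, and $\Pi$ is the orthogonal projection onto $W^\perp$.
- $J$ is either $0$ or $ee^\top$ for a coordinate vector $e\in E$. We require that $W$ contain a rank-two matrix orthogonal to $J$.
- $R$ is a linear map from $22$ blocks to $W$ with $R(Z^\top)=R(Z)$. Its adjoint is $R^*$.
- $G$ is a self-adjoint operator on the pair of off-diagonal blocks, extended by zero, with $G\succeq-\theta/2$ and $\|G\|=O(t^3)$.

Define
$$MX=\theta\,\Pi X+GX+\varepsilon\big(R(X_{22})+R^*(X_{11})\big)+\theta\langle J,X\rangle J,$$
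$$f(X)=\tfrac12\|X\|^2-\mu_0\operatorname{tr}X_{11}-\tfrac12\langle X,MX\rangle.\tag{2}$$
The operator $M$ is self-adjoint and $\|M\|=O(t^3)$. The matrix to be thresholded is
$$Y=X-\nabla f(X)=\mu_0P+MX.$$

**Proposition 1.** *Every $Z$ of rank at most two satisfies*
$$\|Z-\Pi Z\|\,\|Z_{22}\|\le2d\,\|\Pi Z\|^2.\tag{3}$$
*For small $t$, such matrices satisfy $\langle Z,MZ\rangle\ge\frac\theta4\|\Pi Z\|^2$. For each $\delta$, (2) is a $\delta$-instance once $t$ is small enough.*

Thus an arbitrary coupling $R$ can be added without changing the RSS modulus. Since $\varepsilon\gg\|M\|^2$, this coupling can decide which of the nearly tied singular vectors of $Y$ is selected.

### 4.3 Nonconvergence under every tie-breaking rule

**Theorem 2.** *For every $\delta\in(0,1)$ there is a $\delta$-instance on $\mathbb R^{4\times4}$ with the following property. Let $X^0$ have rank one, and suppose its two off-diagonal $2\times2$ blocks are not both zero. Then every IHT sequence from $X^0$ satisfies*
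$$\liminf_{k\to\infty}\|X^{k+1}-X^k\|\ge\tfrac12 .$$
*Its accumulation points are global minimizers of norm one.*

The excluded initial points form a three-dimensional subset of the seven-dimensional set $C_1$.

### 4.4 Chaos without ties

**Theorem 3.** *For every $\delta\in(0,1)$ there are a $\delta$-instance on $\mathbb R^{12\times12}$, mutually orthogonal planes $E_0,E_1,E_2\cong\mathbb C$ in $\mathbb R^{12}$, and rank-one initial points depending smoothly on $(\varphi_0,\varphi_1)\in(\mathbb R/2\pi\mathbb Z)^2$, with the following properties. Each resulting IHT sequence is tie-free, $f(X^k)$ strictly decreases, and*
$$\|X^k-u_ku_k^\top\|=O(2^{-k}),\qquad u_k=e^{i\varphi_k}\in E_{k\bmod3},\qquad\varphi_{k+2}=2\varphi_{k+1}+\varphi_k.$$
*For almost every $(\varphi_0,\varphi_1)$, the set of accumulation points consists of three full circles.*

The recursion is a hyperbolic automorphism of the torus with entropy $\log(1+\sqrt2)$.

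### 4.5 Undecidability with finitely many stable points

**Theorem 4.** *There is an integer $n$ such that, for every $\delta\in(0,1)$, there are a $\delta$-instance on $\mathbb R^{n\times n}$, a constant $\nu>0$, and a computable sequence of rational rank-one matrices $X^0(m)$, $m\in\mathbb N$, with the following properties.*

*a) There are finitely many HT-stable points, each isolated among the stationary points. The global minimizer $X^*$ of (1) is unique.*

*b) The IHT sequence from $X^0(m)$ is tie-free. Either $X^k\to X^*$, or $\|X^{k+1}-X^k\|\to\sqrt2$ and $f(X^k)\ge f(X^*)+\nu$ for all $k$.*

*c) No algorithm decides, given $m$, which alternative holds.*

So the strict inequality in A.2 is necessary for Problem (1), even for tie-free sequences on least squares problems. The usual initial point does not avoid these phenomena.

**Corollary 1.** *Fix $\delta\in(0,1)$ and start IHT at $X^0=0$.*

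*a) There is a $\delta$-instance on $\mathbb R^{5\times5}$ on which every such sequence satisfies $\liminf\|X^{k+1}-X^k\|\ge1/2$.*

*b) In some fixed dimension, no algorithm decides whether the sequence converges on a given $\delta$-instance, even if it is promised to be tie-free.*

## 5 Example

We write out the instance of Theorem 2. Let $E=F=\mathbb C$. A real $2\times2$ matrix $Z$ acts as $w\mapsto pw+q\bar w$ for unique coefficients $p,q\in\mathbb C$, and
$$\|Z\|^2=2|p|^2+2|q|^2,\qquad\det Z=|p|^2-|q|^2.$$
The coefficients of $Z^\top$ are $(\bar p,q)$, and those of $xy^\top$ are $(x\bar y/2,\;xy/2)$. The traceless symmetric matrices are those with $p=0$.

Let $(p_{jl},q_{jl})$ be the coefficients of $X_{jl}$. Let $W$ consist of all traceless symmetric matrices on $E$, and let $J=0$. Let $R(X_{22})$ have coefficients $(0,iq_{22})$. Let $G$ send $(p_{12},p_{21})$ to $t^3(3p_{12}+p_{21},\,p_{12}+3p_{21})$ and annihilate $q_{12},q_{21}$. The blocks of $Y$ are then as follows.

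| Block | Coefficient $p$ | Coefficient $q$ |
|---|---|---|
| $Y_{11}$ | $\mu_0+\theta p_{11}$ | $i\varepsilon q_{22}$ |
| $Y_{12}$ | $t^3(3p_{12}+p_{21})+\theta p_{12}$ | $\theta q_{12}$ |
| $Y_{21}$ | $t^3(p_{12}+3p_{21})+\theta p_{21}$ | $\theta q_{21}$ |
| $Y_{22}$ | $\theta p_{22}$ | $\theta q_{22}-i\varepsilon q_{11}$ |

The minimizers form the circle $\{uu^\top:u\in E,\ |u|=1\}$. Informally, the off-diagonal blocks of the iterates shrink geometrically but never vanish. The rank constraint forces $q_{22}\bar q_{11}=p_{21}\bar p_{12}$, so the tiny block $X_{22}$ records the current position on the circle. The term $i\varepsilon q_{22}$ then selects a rotated position for the next iterate.

## 6 Conclusion

For least squares with a rank constraint, the stepsize $1/L_s$ preserves descent and the stability of accumulation points, but convergence of the iterates can fail and can be undecidable. Our instances are specially designed, and Theorems 3 and 4 use special initial points. We leave open whether a tie-free sequence on a strongly convex quadratic can fail to converge at the stepsize $1/L$ given by the global Lipschitz constant.

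## A Appendix

Throughout, $t$ is sufficiently small. Constants in $O(\cdot)$ may depend on the data of the example, but not on $t$ or on the iterate.

### A.1 Proof of Theorem 1

*Proof.* We use the gap of the forward-backward envelope (Themelis et al., 2018). For $X\in C_s$, let $Y=X-\gamma\nabla f(X)$ and
$$\Gamma(X)=\|X-Y\|^2-\operatorname{dist}(Y,C_s)^2.$$
This function is continuous and nonnegative, and it vanishes exactly at the HT-stable points. For $X^+\in H_s(Y)$ and $\Delta=X^+-X$, we have $-\Gamma(X)=\|\Delta\|^2+2\gamma\langle\nabla f(X),\Delta\rangle$. Hence RSS gives
$$f(X^+)\le f(X)-\frac{\Gamma(X)}{2\gamma}-\frac{1-\gamma L_s}{2\gamma}\|\Delta\|^2.\tag{4}$$
Summing (4) shows that $\Gamma(X^k)\to0$. Together with (4) and the continuity of $\Gamma$, this proves a).

IHT sequences are bounded, and the accumulation points of one sequence share the same objective value. Under A.1 there is therefore only one. If $\gamma<1/L_s$, then (4) gives $X^{k+1}-X^k\to0$, so the set of accumulation points is connected. Under A.2 it is a single point.

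For the last case we use Attouch et al. (2013, Theorem 2.9). It implies that a sequence converges if, for a proper lower semicontinuous semialgebraic function $\Phi$ and constants $c_1,c_2>0$, the following hold:

- each step $\Delta$ lowers $\Phi$ by at least $c_1\|\Delta\|^2$;
- $\partial\Phi(X^+)$ contains an element of norm at most $c_2\|\Delta\|$;
- some subsequence converges to a point $\bar X$, with $\Phi$-values tending to $\Phi(\bar X)$.

Let $\Phi$ be $f$ plus the indicator function of $C_s$. The first condition follows from (4). The second holds for the subgradient $\nabla f(X^+)-\nabla f(X)-\Delta/\gamma$. The third follows from boundedness and continuity. □

### A.2 Proof of Proposition 1

*Proof.* Put $A=Z-\Pi Z\in W$ and $\rho=\|\Pi Z\|$. Since $A$ is symmetric and traceless, its singular values satisfy $\sigma_1(A)\le(d-1)\sigma_2(A)$. Hence $\|A\|\le d\,\sigma_2(A)$.

If $\sigma_2(A)\le2\rho$, then (3) follows from $\|Z_{22}\|\le\rho$. Otherwise $\sigma_2(Z)\ge\sigma_2(A)-\rho>\sigma_2(A)/2$. Then $Z$ has rank exactly two, and its pseudoinverse satisfies $\|Z^\dagger\|_2\le2/\sigma_2(A)$. Write
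$$Z_{22}=\big((I-P)Z\big)\,Z^\dagger\,\big(Z(I-P)\big).$$
Both outer factors have norm at most $\rho$. Thus $\|Z_{22}\|\le2\rho^2/\sigma_2(A)$, and (3) follows again.

By (3),
$$\langle Z,MZ\rangle\ge\tfrac\theta2\rho^2+2\varepsilon\langle A,R(Z_{22})\rangle\ge\big(\tfrac\theta2-4d\varepsilon\|R\|\big)\rho^2\ge\tfrac\theta4\rho^2.$$
The Hessian of $f$ is $I-M$, and differences of points of $C_1$ have rank at most two. So $1$ is an RSS modulus. It is the smallest one, because $\langle Z,MZ\rangle=0$ for a rank-two $Z\in W$ orthogonal to $J$. Finally, $\|M\|\le\delta$ for small $t$. □

### A.3 Two lemmas on the family (2)

Write rank-one matrices as $X=\sigma(u,a)(v,b)^\top$, where $\sigma>0$ and $(u,a),(v,b)\in E\oplus F$ are unit vectors. A superscript $+$ refers to a nonzero $X^+\in H_1(Y)$. The singular vector equations are
$$\sigma^+u^+=Y_{11}v^++Y_{12}b^+,\qquad\sigma^+v^+=Y_{11}^\top u^++Y_{21}^\top a^+,\tag{5}$$
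$$\sigma^+a^+=Y_{21}v^++Y_{22}b^+,\qquad\sigma^+b^+=Y_{12}^\top u^++Y_{22}^\top a^+.\tag{6}$$
A point $X$ is stationary exactly when these hold with $X^+=X$.

**Lemma 1.** *a) Every IHT sequence satisfies $\|X^k\|\le2$ for large $k$. If $\|X\|\le2$, then*
$$\sigma^+=1+O(t^3),\qquad\|u^+-v^+\|=O(t^3),\qquad\|a^+\|+\|b^+\|=O(t^3)\big(\|X_{12}\|+\|X_{21}\|\big).$$

*b) HT-stable points have norm $1+O(t^3)$. Every stationary point with norm in $[1/2,2]$ has the form $\sigma uu^\top$, where $u\in E$ is a unit vector and $Y_{11}u=\sigma u$.*

*Proof.* The first claim follows from $\|X^+\|=\|Y\|_2\le1+\|M\|\|X\|$. If $\|X\|\le2$, then $Y=P+O(t^3)$. Moreover, the off-diagonal blocks of $Y$ have norm $O(t^3)(\|X_{12}\|+\|X_{21}\|)$. The estimates in a) now follow from (5) and (6).

Applying a) to a constant sequence gives the first claim of b). At a stationary point with $\sigma\in[1/2,2]$, (6) gives $\|a\|+\|b\|=O(t^3)(\|a\|+\|b\|)$, so $a=b=0$. Split $Y_{11}=S+K$ into symmetric and antisymmetric parts. Then $S=I+O(t^3)$ and $K=\frac{\theta\sigma}2(uv^\top-vu^\top)$. Subtracting the equations in (5) gives
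$$(\sigma I+S)(u-v)=K(u+v).$$
The right side has norm $O(\theta)\|u-v\|$. Hence $u=v$. □

For Theorems 3 and 4, we fix a self-adjoint operator $T$ on $21$ blocks with $\|T\|\le1$ and set
$$(GX)_{21}=\tfrac\theta2T(X_{21}),\qquad(GX)_{12}=\tfrac\theta2T(X_{12}^\top)^\top.$$
Then $M$ preserves symmetric matrices. For unit vectors $u\in E$ and $a\in F$, say that $X$ is *in state* $(u,a)$ if
$$X=\sigma(u+\tau a)(u+\tau a)^\top,\qquad\tfrac12\le\sigma\le2,\quad0<\tau\le1.$$
Put $C=au^\top+\frac12T(au^\top)$. For another such pair, write $(u,a)\to(u',a')$ if:

1. $uu^\top-P/d\in W$ and $\langle J,uu^\top\rangle=0$;
2. $u'$ is an eigenvector of $R(aa^\top)$ for a simple eigenvalue $\lambda$ that exceeds all other eigenvalues by at least $1/6$;
3. $Cu'=\kappa a'$ and $C^\top a'=\kappa u'$ for some $\kappa>0$;
4. $a^\top a'=0$ and $R^*(uu^\top)a'=0$.

**Lemma 2.** *If $X$ is in state $(u,a)$ and $(u,a)\to(u',a')$, then $H_1(Y)$ is a single point in state $(u',a')$. Its parameters satisfy*
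$$0<\tau'\le\tau/2,\qquad\sigma'-1=\tfrac\theta d(\sigma-1)+O(\varepsilon\tau^2).$$

*Proof.* Put $\mu=\mu_0+\theta\sigma/d$. By condition 1, $Y$ is symmetric with blocks
$$Y_{11}=\mu I+\varepsilon\sigma\tau^2R(aa^\top),\qquad Y_{21}=\theta\sigma\tau C,\qquad Y_{22}=\theta\sigma\tau^2aa^\top+\varepsilon\sigma R^*(uu^\top).$$
By conditions 2–4, the plane spanned by $u'$ and $a'$ is invariant. On it, $Y$ has the matrix
$$\begin{pmatrix}\mu+\varepsilon\sigma\tau^2\lambda&\theta\sigma\tau\kappa\\ \theta\sigma\tau\kappa&0\end{pmatrix}.$$
The larger eigenvalue $\Lambda$ satisfies $\Lambda\ge\mu+\varepsilon\sigma\tau^2\lambda$ and $\Lambda=\mu+O(\varepsilon\tau^2)$. Its eigenvector is $u'+\tau'a'$, where $\tau'=\theta\sigma\tau\kappa/\Lambda$.

Let $(x,y)\in E\oplus F$ be a unit vector orthogonal to this plane. Since $\|Y_{21}\|_2\le3\theta\tau$,
$$2|y^\top Y_{21}x|\le18\theta^2\tau^2\|x\|^2+\tfrac12\|y\|^2.\tag{7}$$
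So the quadratic form of $Y$ at $(x,y)$ is at most
$$\max\Big\{\mu+\varepsilon\sigma\tau^2\big(\lambda-\tfrac16\big)+18\theta^2\tau^2,\ \tfrac12+O(\theta)\Big\}.$$
This is less than $\Lambda$ because $\theta^2/\varepsilon=t^3$. Since $Y=P+O(\theta)$, all negative eigenvalues have size $O(\theta)$. Thus $\Lambda$ is the largest singular value and it is simple. The projection is therefore unique, with $\sigma'=\Lambda/(1+\tau'^2)$, and the estimates follow. □

Along an infinite chain $(u_0,a_0)\to(u_1,a_1)\to\cdots$, Lemma 2 gives a tie-free sequence with
$$\|X^k-u_ku_k^\top\|=O(2^{-k}).\tag{8}$$

### A.4 Proof of Theorem 2

*Proof.* We use the instance of Section 5. For $X=\sigma uu^\top$ with $u\in E$ a unit vector, $Y_{11}=(\mu_0+\theta\sigma/2)I$. By Lemma 1b), every HT-stable point is therefore of the form $uu^\top$. All such matrices have the value $-\mu_0/2$. By Theorem 1a), they are the global minimizers and they contain all accumulation points.

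Put $z=(p_{21},p_{12})$. Each block of a rank-one matrix is singular, so $|q_{jl}|=|p_{jl}|$. In particular, $\|X_{12}\|^2+\|X_{21}\|^2=4|z|^2$.

*Step 1: $z$ never vanishes.* Suppose that $z\ne0$. By the table in Section 5, the pair of $p$-coefficients of $(Y_{21},Y_{12})$ has norm at least $2t^3|z|$, while the pair of $q$-coefficients has norm $t^4|z|$. Hence at least one of $Y_{21},Y_{12}$ is invertible, and $X^+\ne0$.

If $z^+=0$, then $X^+$ is block diagonal of rank one, so $a^+=b^+=0$ or $u^+=v^+=0$. In the first case (6) shows that both $Y_{21}$ and $Y_{12}$ are singular. In the second case (5) shows the same. Thus $z^+\ne0$.

From now on $k$ is so large that the estimates of Lemma 1a) hold for both $X=X^k$ and $X^+=X^{k+1}$. Then
$$|q_{11}|=\tfrac12+O(t^3),\qquad\|Y_{12}\|+\|Y_{21}\|+|a^+|+|b^+|=O(t^3|z|).$$

*Step 2: the direction of $z$.* We have $p_{21}^+=\sigma^+a^+\overline{v^+}/2$ and $p_{12}^+=\sigma^+u^+\overline{b^+}/2$. Substituting (6) gives
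$$p_{21}^+=\tfrac{t^3}2(3p_{21}+p_{12})+O(t^4|z|),\qquad p_{12}^+=\tfrac{t^3}2(p_{21}+3p_{12})+O(t^4|z|).$$
Up to these errors, $p_{21}+p_{12}$ is multiplied by $2t^3$ and $p_{21}-p_{12}$ by $t^3$. Define
$$\chi=\frac{|p_{21}+p_{12}|^2-|p_{21}-p_{12}|^2}{|p_{21}+p_{12}|^2+|p_{21}-p_{12}|^2}=\frac{2\operatorname{Re}(p_{21}\bar p_{12})}{|z|^2}\in[-1,1].$$
It follows that
$$\chi^+=\frac{3+5\chi}{5+3\chi}+O(t).$$
The fraction is increasing in $\chi$. It exceeds $\chi$ by $3(1-\chi^2)/(5+3\chi)$, which is more than $0.07$ on $[-0.9,0.9]$. For small $t$, therefore, $\chi$ increases by at least $0.05$ per step on this interval, and $[0.9,1]$ is invariant. Hence $|\chi|\ge0.9$ for all but finitely many $k$.

*Step 3: the length of a step.* Multiply the two equations in (5), viewed as complex equations, by $\overline{u^+}$ and $\overline{v^+}$ respectively, and add them. The left side is real. The two terms containing the $p$-coefficient of $Y_{11}$ are complex conjugates. Taking imaginary parts gives
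$$2\operatorname{Im}\big(i\varepsilon q_{22}\,\overline{u^+v^+}\big)=O(t^6|z|^2).$$
Since $q_{11}^+=\sigma^+u^+v^+/2$ and $\varepsilon=t^5$, this says that $\operatorname{Re}\big(q_{22}\overline{q_{11}^+}\big)=O(t|z|^2)$.

On the other hand, $q_{22}\bar q_{11}=\sigma^2ab\,\bar u\bar v/4=p_{21}\bar p_{12}$. Consequently,
$$\operatorname{Re}\big(q_{22}\,\overline{(q_{11}-q_{11}^+)}\big)=\big(\tfrac\chi2+O(t)\big)|z|^2,\qquad|q_{22}|\le\big(1+O(t^3)\big)|z|^2.$$
Since $z\ne0$, we obtain
$$\|X^+-X\|\ge\sqrt2\,|q_{11}^+-q_{11}|\ge\frac{|\chi|}{\sqrt2}-O(t).$$
By Step 2, the right side is at least $1/2$ for all large $k$. □

### A.5 Proof of Theorem 3

*Proof.* Let $E=\bigoplus_jE_j$ and $F=\bigoplus_jF_j$, where $j\in\mathbb Z_3$ and each summand is a copy of $\mathbb C$. Let $W$ consist of all traceless symmetric matrices on $E$, and let $J=0$. We use the coefficients $(p,q)$ of Section 5 for each $2\times2$ block.

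- The map $R$ copies the $q$-coefficient of each block $(F_j,F_j)$ to the $q$-coefficient of the block $(E_{j+1},E_{j+1})$.
- The map $T_0$ copies the $q$-coefficient of each block $(F_j,E_j)$ to the $p$-coefficient of the block $(F_{j+1},E_{j+1})$.

All other output coefficients are zero. The map $T_0$ is a partial isometry between orthogonal subspaces, so $T=T_0+T_0^*$ has norm one.

Let $u\in E_j$ and $a\in F_j$ be unit complex numbers. We claim that
$$(u,a)\to(u',a'),\qquad u'=a\in E_{j+1},\quad a'=a^2u\in F_{j+1}.$$
Condition 1 is immediate. The matrix $R(aa^\top)$ acts as $w\mapsto a^2\bar w/2$ on $E_{j+1}$ and as zero elsewhere. Its top eigenvector is $u'$, with gap $1/2$, which gives condition 2. The matrix $C$ maps each $E_l$ into $F_l$, and on $E_{j+1}$ it is multiplication by $au/4$. This gives condition 3 with $\kappa=1/4$. Finally, $a\in F_j$ and $R^*(uu^\top)$ is supported on $F_{j-1}$, which gives condition 4.

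Take $u_0=e^{i\varphi_0}\in E_0$, $a_0=e^{i\varphi_1}\in F_0$ and $X^0=(u_0+a_0)(u_0+a_0)^\top$. Then $u_k=e^{i\varphi_k}$ and $a_k=e^{i\varphi_{k+1}}$, and (8) applies. Each projection is unique and differs from the current point. Hence $\Gamma(X^k)>0$, and $f$ strictly decreases by (4).

A toral automorphism is ergodic if none of its eigenvalues is a root of unity (Walters, 1982). The matrix $\begin{pmatrix}0&1\\1&2\end{pmatrix}$ has determinant $-1$ and eigenvalues $1\pm\sqrt2$, so its cube is ergodic. For almost every $(\varphi_0,\varphi_1)$, each sequence $(\varphi_{3k+j})_k$ is therefore dense in the circle. □

### A.6 Proof of Theorem 4

*Proof.* There is a two-counter machine for which it is undecidable, given $m$, whether it halts from the counter values $(m,0)$ (Minsky, 1967). View its program as a finite directed graph with vertex set $V$, a start vertex and a different halting vertex $h$. The vertex $h$ has no outgoing edge. Every other vertex is of one of two kinds:

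- it has one outgoing edge, which increments a counter or does nothing;
- it tests a counter, and has a *zero edge* that does nothing and a second edge that decrements the counter when it is positive.

By subdividing edges, we may assume that there are no loops, parallel edges or two-cycles.

*The instance.* Let $E$ have the orthonormal basis $\{e_j:j\in V\}\cup\{e_*\}$. Let $F=\bigoplus_{j\in V}F_j$, where $F_j=\mathbb R^3$ has coordinates numbered $0,1,2$. Let $W$ be the space of traceless diagonal matrices on $E$, and let $J=e_he_h^\top$. The configuration $(j,c_1,c_2)$ of the machine is represented by
$$u=e_j,\qquad a=\text{the unit vector in }F_j\text{ along }(1,2^{-c_1},2^{-c_2}).$$

For an edge $j\to l$, let $A_{jl}:F_j\to F_l$ be the diagonal map that performs its counter update. Thus it halves a coordinate, doubles a coordinate, or changes nothing. If the edge is the zero edge of a test of counter $r$, let $\ell_{jl}(Z)$ be twice the $(r,r)$ entry of the block $(F_j,F_j)$ of $Z$. For any other edge, let $\ell_{jl}(Z)$ be the $(0,0)$ entry of that block. With $P_j$ the projector onto $F_j$, define
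$$R(Z)=\sum_{j\to l}\ell_{jl}(Z)\,(e_le_l^\top-e_*e_*^\top),\qquad T_0(Z)=\kappa_0\sum_{j\to l}(A_{jl}P_jZe_j)\,e_l^\top.$$
Here $\kappa_0>0$ is rational and so small that $T=T_0+T_0^*$ has norm at most one.

*Stable points.* Consider a point $\sigma uu^\top$ as in Lemma 1b), and put $\mu=\mu_0+\theta\sigma/d$. The equation $Y_{11}u=\sigma u$ reads
$$u_j\big(\mu+\theta\sigma(1-u_j^2)-\sigma\big)=0\quad(j\ne h),\qquad u_h(\mu+\theta\sigma-\sigma)=0.$$
If $u_h\ne0$, these equations force $u=\pm e_h$, and we put $\omega=1$. Otherwise all nonzero entries of $u$ have the same modulus. If there are $N$ of them, we put $\omega=1-1/N$. In both cases,
$$\sigma=\frac{\mu_0}{\mu_0-\theta\omega},\qquad f(\sigma uu^\top)=-\frac{\mu_0^2}{2(\mu_0-\theta\omega)}.$$
So there are finitely many stationary points with norm in $[1/2,2]$. By Lemma 1b), the HT-stable points are among them and are isolated.

A global minimizer exists and is HT-stable. It must therefore be $X^*=\frac{\mu_0}{\mu_0-\theta}e_he_h^\top$, and $f(X^*)\le-\mu_0/2-\theta/2$. This proves a).

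*Simulation.* Let $(u,a)$ represent a configuration at a vertex $j\ne h$, and let $(u',a')$ represent its successor, at the vertex $l$. We check that $(u,a)\to(u',a')$.

Condition 1 is immediate. The matrix $R(aa^\top)$ is diagonal, and $a_0^2\ge1/3$. At a test of counter $r$, its two positive entries are $2a_r^2$ and $a_0^2$. The first equals $2a_0^2$ if $c_r=0$, and it is at most $a_0^2/2$ otherwise. At any other vertex, the only positive entry is $a_0^2$. In every case the entry at $l$ is the largest, with gap at least $1/6$. This is condition 2.

The matrix $C$ maps each $e_i$ into $F_i$ and annihilates $e_*$. Since $l$ is neither $j$ nor a predecessor of $j$, we have $Ce_l=\kappa_0A_{jl}a/2$. This gives condition 3. The matrix $R^*(e_je_j^\top)$ is supported on the blocks of the predecessors of $j$, which gives condition 4.

Let $X^0(m)=xx^\top$, where $x=e_{\rm start}+\frac12(1,2^{-m},1)$ and the second term lies in $F_{\rm start}$. By Lemma 2, IHT follows the machine exactly and without ties until the machine halts.

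*If the machine does not halt,* then (8) holds and the vertex changes at every step. Thus $\|X^{k+1}-X^k\|\to\sqrt2$, and $f(X^k)$ decreases to $-\mu_0/2$. This is the second alternative of b), with $\nu=\theta/2$.

*If the machine halts,* some iterate is in a state $(e_h,a)$ with $a\in F_h$. Then $R(aa^\top)=0$, $Ce_h=a$, $C^\top a=e_h$ and $R^*(e_he_h^\top)a=0$. The plane spanned by $e_h$ and $a$ is invariant under $Y$, with matrix
$$\begin{pmatrix}\mu+\theta\sigma&\theta\sigma\tau\\ \theta\sigma\tau&\theta\sigma\tau^2\end{pmatrix}.$$
Its larger eigenvalue is at least $\mu+\theta\sigma$. By (7), the eigenvalues on the orthogonal complement are at most $\mu+18\theta^2$. Negative eigenvalues again have size $O(\theta)$. So the next iterate is unique and is again in state $(e_h,a)$, with
$$0<\tau'\le\tau/2,\qquad\sigma'=\mu_0+\big(\tfrac\theta d+\theta\big)\sigma+O(\theta^2\tau^2).$$
Iterating gives $\tau\to0$ and $\sigma\to\mu_0/(\mu_0-\theta)$, so $X^k\to X^*$. This proves b). The first alternative holds exactly when the machine halts, which proves c). □

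### A.7 Proof of Corollary 1

*Proof.* Let $f$ be the instance of Theorem 2 or Theorem 4. Fix a unit vector $u\in E$ and a vector $a\in F$ with $0<\|a\|\le1$, both rational. Put
$$c=\frac\theta{16d},\qquad\beta=\mu_0+\frac c4,\qquad B=c\Big(P+\frac{ua^\top+au^\top}2\Big).$$
Add a row and a column with index $0$. For an enlarged matrix $\tilde X$, let $\xi$ be its $(0,0)$ entry, $X$ its old block, and $w$ the vector of its remaining entries. Define
$$\tilde f(\tilde X)=f(X)+\tfrac12\|w\|^2+\tfrac12\big(1-\tfrac c2\big)\xi^2-\beta\xi-\xi\langle B,X\rangle,$$
and write its Hessian as $I-\tilde M$.

If $\tilde Z$ has rank at most two, so does its old block $Z$. We have $B\perp W$ and $\|B\|^2\le(d+\frac12)c^2\le\frac\theta4\cdot\frac c2$. With $\xi=\tilde Z_{00}$, Proposition 1 gives
$$\langle\tilde Z,\tilde M\tilde Z\rangle\ge\tfrac\theta4\|\Pi Z\|^2-2|\xi|\,\|B\|\,\|\Pi Z\|+\tfrac c2\xi^2\ge0.$$
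Equality holds for a rank-two matrix in $W$ orthogonal to $J$. Also $\|\tilde M\|=O(t^3)$, uniformly in $u$ and $a$. Thus $\tilde f$ is a $\delta$-instance for small $t$.

At a point $\operatorname{diag}(\xi,X)$, the matrix to be thresholded is
$$\operatorname{diag}\big(\beta+\tfrac c2\xi+\langle B,X\rangle,\ \ \mu_0P+MX+\xi B\big).$$
Since $\beta>\mu_0$, the first iterate from zero is $\operatorname{diag}(\beta,0)$.

At the second step the corner entry is $\beta(1+c/2)<\mu_0+\beta c$. The old block $\mu_0P+\beta B$ has a simple largest singular value, greater than $\mu_0+\beta c$. The second iterate is therefore $\operatorname{diag}(0,X)$ with
$$X=\sigma(u+\tau\hat a)(u+\tau\hat a)^\top,\qquad\hat a=a/\|a\|,\quad\sigma=1+O(\theta),\quad0<\tau=O(\theta).$$

Along every IHT sequence of $f$ from this $X$, Lemma 1a) gives $\|X\|\le2$ and $\operatorname{tr}X_{11}\ge1/2$. For the choices of $u$ and $a$ below we also have $\langle J,X\rangle\ge0$, because either $J=0$ or the iterates are positive semidefinite. Using $\|B\|_2\le3c/2$, we get
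$$\|Y\|_2\ge\frac{\operatorname{tr}Y_{11}}d\ge\mu_0+8c>\mu_0+\frac c4+3c\ge|\beta+\langle B,X\rangle|.$$
So the corner is never selected again, and the old block follows IHT for $f$.

For a), take the instance of Theorem 2 with $u=a=1$. For b), take the instance of Theorem 4 with $u=e_{\rm start}$ and $a=\frac12(1,2^{-m},1)\in F_{\rm start}$. Then $\tilde f$ is computable from $m$. Its IHT sequence from zero is tie-free, and it converges exactly when the machine halts from $(m,0)$. □
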